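# Optimal Scenario Sets and Nonasymptotic Bounds for the Solutions of Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the best $n$ scenarios reproduce the solutions of a stochastic program whose uncertain costs are convex and Lipschitz in a bounded decision vector of fixed dimension $d\ge2$. One scenario set has to serve all first-stage costs and feasible sets for which the objective grows quadratically, with a given growth constant. The worst-case error of the solutions has exact order $n^{-(d+3)/(3d+1)}$ for $d\le5$ and $(\log n/n)^{1/2}$ for $d\ge6$. Independent sampling has the optimal order if and only if $d\ge6$. This threshold persists if only convex programs are admitted, although the exact rate for $d=2,3,4$ then remains open. The upper bounds come from a band for the increments of the approximation error, which is sharp at every distance up to $n^{-1/d}$. The band rests on an entropy estimate for difference quotients of random convex functions that needs neither densities nor smoothness.

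## 1 Introduction

We study the stochastic program

$$\min_{x\in X}\,[c(x)+F(x)],\qquad F(x)=\int f(x,\omega)\,P(d\omega), \tag{1}$$

where $X\subseteq[0,1]^d$, $d\ge2$, and $f$ is convex and Lipschitz in $x$. In computations, $P$ is replaced by a measure $Q$ carried by $n$ scenarios, and $F$ by $F_Q=\int f(\cdot,\omega)\,Q(d\omega)$. We write $Z_Q=F_Q-F$ for the error.

Pflug [12] asked how far this replacement moves the solutions when $n$ is a given finite number. Using a variational inequality of Shapiro [13], he reduced the question to the increments $Z_Q(x)-Z_Q(y)$. For independent samples he bounded these increments through the metric entropy of the derivatives of $f$, under density assumptions. This gives the order $n^{-1/2}$ under quadratic growth.

Such an approach needs extra assumptions. Tian and Royset [16] showed that the subdifferentials of random convex functions may violate the uniform law of large numbers when $d\ge2$. In [17] they restore the law under separability or definability conditions. Without such conditions, the benchmark is the bound of Davis and Drusvyatskiy [3]: for independent samples, the solutions belonging to $c(x)=\|x-z\|^2$ have error $O((\log n/n)^{1/2})$, uniformly over bounded sets of $z$.

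Scenarios may also be selected with the problem in view, as in Henrion and Römisch [7]. For ridge functions $f(x,\omega)=(a(\omega)^Tx+b(\omega))_+$, the theory of zonoids shows what can be gained (Bourgain, Lindenstrauss and Milman [2], Matoušek [10]). For these functions Siegel [14] obtained the error $n^{-1/2-1/(2d)}$ for the gradients, which is better than sampling in every dimension.

Here we settle the question for general convex $f$. We require one scenario set to work for all $c$ and $X$, as is needed when prices or constraints are varied. Without some such requirement, the scenarios could simply be fitted to one known solution. Under quadratic growth, the worst-case errors of the solutions have the following exact orders.

| $d$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| best $n$ scenarios | $n^{-5/7}$ | $n^{-3/5}$ | $n^{-7/13}$ | $n^{-1/2}$ | $(\log n/n)^{1/2}$ |

Independent sampling has the worst-case order $(\log n/n)^{1/2}$ for every $d\ge2$. Our upper bounds use equal weights and do not depend on the dimension of $\omega$. Our lower bounds allow arbitrary real weights. For $d\ge6$ there is even a single integrand, driven by one uniform random variable, on which no choice of scenarios improves the order of sampling.

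Three restrictions should be noted. The constants depend on $d$. We make no claim about the computational cost of the selection. Finally, the lower bounds in the table for $d\le4$ use feasible sets of two points, whereas those for $d\ge5$ use the cube and convex quadratic $c$.

Section 2 states the results, also for other growth exponents. Section 3 proves the entropy estimate, which is the main step, and Section 4 turns it into a choice of scenarios. The lower bounds are in Section 5. Linear recourse is treated in Section 6, and Section 7 compares the results with independent sampling.

## 2 Bands for increments and bounds for solutions

Throughout, $d\ge2$ and $I=[0,1]^d$. The notation $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants depend only on $d$ and, where it occurs, on the growth exponent $\gamma$. A *dyadic* number is an integer power of 2.

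**Assumption A1.** $(\Omega,\mathcal A,P)$ is a probability space, and $f:\mathbb R^d\times\Omega\to\mathbb R$ satisfies:

(i) $f(x,\cdot)$ is integrable for every $x$;

(ii) $f(\cdot,\omega)$ is convex and 1-Lipschitz for every $\omega$.

We call such a pair $(P,f)$ a *model*. Other cubes and Lipschitz constants are obtained by scaling.

**Definition 1.** A *scenario measure of size $n$* is $Q=\sum_{i=1}^nw_i\delta_{s_i}$ with real weights $w_i$ and points $s_i\in\Omega$, not necessarily distinct. It is *equally weighted* if all $w_i=1/n$.

Set

$$\beta=\frac1{d+1},\qquad \mu=\frac{d+3}{2d+2},\qquad T(\delta)=\delta^{-(d-1)/2},\qquad 
\varphi(u)=\begin{cases}u^\beta,&0<u\le1,\\ \sqrt{1+\log u},&u\ge1.\end{cases}$$

The width of our band at distance $\delta>0$ is

$$b_n(\delta)=\delta\,\min\{1,\;n^{-1/2}\varphi(T(\delta)/n)\}. \tag{2}$$

In particular, $b_n(\delta)=(\delta/n)^\mu$ for $\delta\ge n^{-2/(d-1)}$. The function $\varphi$ is increasing, and $\varphi(u)\lesssim u^\beta$. For all $u,\delta>0$ and $\lambda\ge1$,

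$$\varphi(\lambda u)\lesssim\lambda^\beta\varphi(u),\qquad b_n(\delta/\lambda)\lesssim\lambda^{-\mu}b_n(\delta),\qquad b_n(\delta)\lesssim(\delta/n)^\mu. \tag{3}$$

**Theorem 1.** For every model and every $n\ge1$ there is an equally weighted scenario measure $Q$ of size $n$ such that

$$|Z_Q(x)-Z_Q(y)|\lesssim b_n(\|x-y\|)\qquad\text{for all }x\ne y\text{ in }I.$$

**Theorem 2.** Let $n\ge1$ and $0<\delta\le n^{-1/d}$. There is a model, with finite $\Omega$ and polyhedral $f(\cdot,\omega)$, with the following property. For every scenario measure $Q$ of size $n$ there are $x,y\in I$ with

$$\delta\lesssim\|x-y\|\le\delta\qquad\text{and}\qquad|Z_Q(x)-Z_Q(y)|\gtrsim b_n(\delta).$$

These theorems are proved in Sections 4 and 5. We first draw the consequences for the solutions.

**Definition 2.** Let $\gamma>1$. Let $X\subseteq I$ be nonempty and compact, let $c:X\to\mathbb R$ be lower semicontinuous, and put $X^*=\operatorname{argmin}_X(c+F)$. The pair $(c,X)$ is *admissible* if

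$$c(x)+F(x)\ge\min_X(c+F)+\operatorname{dist}(x,X^*)^\gamma\qquad(x\in X). \tag{4}$$

The *radius* of $Q$ is

$$\rho_\gamma(Q)=\sup\{\operatorname{dist}(\tilde x,X^*):\ (c,X)\text{ admissible},\ \tilde x\in\operatorname{argmin}_X(c+F_Q)\}.$$

We write $\rho_\gamma^{\rm cvx}(Q)$ when the supremum is restricted to admissible pairs with $X=I$ and $c(x)=\|x-z\|^\gamma+p^Tx$, where $z,p\in\mathbb R^d$.

The radius over all admissible convex programs lies between $\rho^{\rm cvx}_\gamma$ and $\rho_\gamma$. The next lemma is the variational inequality of [13] and [12].

**Lemma 1.** Let $(c,X)$ be admissible, let $\tilde x$ minimize $c+F_Q$ on $X$, and let $x^*$ be a point of $X^*$ nearest to $\tilde x$. Then

$$\|\tilde x-x^*\|^\gamma\le Z_Q(x^*)-Z_Q(\tilde x).$$

**Proof.** Combine (4) at $\tilde x$ with $(c+F_Q)(\tilde x)\le(c+F_Q)(x^*)$. □

For $n\ge2$ define

$$R_n=\begin{cases}n^{-(d+3)/(2\gamma(d+1)-d-3)},&d\le4\gamma-3,\\[2pt] (\log n/n)^{1/(2\gamma-2)},&d>4\gamma-3.\end{cases} \tag{5}$$

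**Theorem 3.** Let $n\ge2$. The measure of Theorem 1 satisfies $\rho_\gamma(Q)\lesssim R_n$ for every $\gamma>1$. If $1<\gamma\le(d+3)/2$, then

$$\sup_{(P,f)}\ \inf_{Q\text{ of size }n}\rho_\gamma(Q)\asymp R_n.$$

The choice $\gamma=2$ gives the table in the introduction. From the critical dimension $4\gamma-3$ upwards, convex programs already attain the worst case.

**Theorem 4.** Let $\gamma>1$.

(i) If $d>4\gamma-3$, there is one model, with $P$ the uniform distribution on $[0,1)$, such that $\rho_\gamma^{\rm cvx}(Q)\gtrsim R_n$ for all $n\ge2$ and all $Q$ of size $n$.

(ii) If $d=4\gamma-3$, then for each $n\ge2$ there is a model such that $\rho_\gamma^{\rm cvx}(Q)\gtrsim R_n$ for all $Q$ of size $n$.

Theorem 4 is proved in Section 5.

**Proof of Theorem 3.** Let $\delta=\|\tilde x-x^*\|>0$. Lemma 1 and Theorem 1 give $\delta^\gamma\lesssim b_n(\delta)$. By (3), $\delta\lesssim n^{-\mu/(\gamma-\mu)}$, which is the first rate in (5). Moreover, either $\delta<n^{-1/(2\gamma-2)}$, or (2) gives $b_n(\delta)\lesssim\delta(\log n/n)^{1/2}$. In both cases $\delta$ is at most a constant times the second rate.

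For $d>4\gamma-3$, the lower bound follows from Theorem 4. Let now $(d+3)/4\le\gamma\le(d+3)/2$ and $\delta=n^{-\mu/(\gamma-\mu)}=R_n$. The two inequalities for $\gamma$ say that $n^{-2/(d-1)}\le\delta\le n^{-1/d}$. Hence $b_n(\delta)=(\delta/n)^\mu=\delta^\gamma$.

Take the model of Theorem 2. For given $Q$, cut the segment supplied by that theorem into $k$ equal parts. One part has endpoints $x,y$ with

$$\delta/k\lesssim\|x-y\|\le\delta/k,\qquad Z_Q(x)-Z_Q(y)\gtrsim\delta^\gamma/k.$$

As $\gamma>1$, a sufficiently large constant $k$ makes $Z_Q(x)-Z_Q(y)>\|x-y\|^\gamma$. Let $X=\{x,y\}$, and choose a linear $c$ with $(c+F)(y)-(c+F)(x)=\|x-y\|^\gamma$. This pair is admissible. Its solution is $x$, while $c+F_Q$ is minimized at $y$. □

## 3 Metric entropy of difference quotients

For dyadic $\delta\le1$, let

$$\mathcal Q_\delta=\Big\{\frac{f(x+\delta e_j,\cdot)-f(x,\cdot)}{\delta}:\ x\in I,\ 1\le j\le d\Big\},$$

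where $e_1,\dots,e_d$ are the coordinate vectors. The members of $\mathcal Q_\delta$ are bounded by 1. These classes take the place of the class of derivatives in [12]. We cover them by neighbourhoods of low-dimensional subspaces, with one family of subspaces for all $\delta$.

**Theorem 5.** Let $(P,f)$ be a model with finite $\Omega$, and let $N\ge1$ be real. There is a family of at most $CN$ subspaces of $L_2(P)$, each of dimension at most $d+1$, with the following property. For every dyadic $\delta\le1$, every $q\in\mathcal Q_\delta$ is within distance $C\,(T(\delta)/N)^\beta$ of one of these subspaces.

The proof needs some convex geometry. Let $k\in\{1,d\}$, and let $G:\mathbb R^k\to\mathbb R$ be the sum of $\|x\|^2/2$ and a convex 1-Lipschitz function. Put

$$\Delta(x,v)=G(x+v)+G(x-v)-2G(x).$$

This is convex and even in $v$, and $\|v\|^2\le\Delta(x,v)\le\|v\|^2+2\|v\|$. For $E>0$ let

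$$M(x,E)=\{v:\Delta(x,v)\le E\},\qquad w(x,E)=\max\{t:te_1\in M(x,E)\}.$$

The symmetric convex body $M(x,E)$ is the functional version of a Macbeath region, and $w$ is its thickness. Lemma 2 is the corresponding version of a classical fact (see [5]). Lemma 3 follows the idea of Arya, da Fonseca and Mount [1] of pairing Macbeath regions with their polars. What we add is a count of the regions by their thickness, over all levels $E$ at once (Lemmas 4 and 5).

**Lemma 2.** Let $M=M(x,E)$ and $u\in\frac1{16}M$. Then $\frac14M\subseteq M(x+u,E)\subseteq4M$.

**Proof.** Take $p\in\partial G(x)$ and put $D(v)=G(x+v)-G(x)-p^Tv$. This function is convex and nonnegative, $D(0)=0$, and $D(v)+D(-v)=\Delta(x,v)$. Thus

$$0\le D\le E\quad\text{on }M, \tag{6}$$

and $D\le E/2$ on $\frac12M$. For $u,v\in\frac14M$ we get $\Delta(x+u,v)\le D(u+v)+D(u-v)\le E$. This proves the first inclusion, even for $u\in\frac14M$. If $u\in\frac1{16}M$, it follows that $-u\in\frac14M(x+u,E)$. The first inclusion, applied at $x+u$, then gives the second. □

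For $p\in\mathbb R^k$ define

$$S(p,E)=\{y:\ G(y)-p^Ty\le\min_z\,[G(z)-p^Tz]+3E\}.$$

**Lemma 3.** Let $M=M(x,E)$. There is a convex set of vectors $p$, of volume $\gtrsim E^k/\operatorname{vol}M$, for which

$$x+M\subseteq S(p,E)\subseteq x+8(k+1)M. \tag{7}$$

**Proof.** Consider the $E$-subdifferential

$$K=\{p:\ G(y)\ge G(x)+p^T(y-x)-E\ \text{ for all }y\}.$$

It is compact and convex, with support function $h_K(v)=\inf_{s>0}[G(x+sv)-G(x)+E]/s$ (see [8, Theorem XI.2.1.1]).

Let $v$ be a boundary point of $M$. Choose $a$ so that $\psi(s)=G(x+sv)-G(x)-as$ satisfies $\psi(\pm1)=E/2$. By convexity, $\psi(s)\ge|s|E/2$ for $|s|\ge1$ and $\psi(s)\ge-|s|E/2$ for $|s|\le1$. Hence $\psi(s)+E\ge|s|E/2$ for all $s$, and $h_K(v)+h_K(-v)\ge E$. This means $K-K\supseteq EM^\circ$, where $M^\circ$ is the polar body.

The centroid $p_0$ of $K$ satisfies $K-K\subseteq(k+1)(K-p_0)$. With $\tau=E/(2k+2)$ we therefore have $p_0+2\tau M^\circ\subseteq K$. We claim that $p_0+\tau M^\circ$ is the required set. Its volume is large enough, since John's theorem gives $\operatorname{vol}M\cdot\operatorname{vol}M^\circ\gtrsim1$.

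For $p$ in this set, $p+\tau M^\circ\subseteq K$. Writing $\|\cdot\|_M$ for the gauge of $M$, we obtain

$$G(y)-p^Ty\ge G(x)-p^Tx-E+\tau\|y-x\|_M\qquad\text{for all }y.$$

So $y\in S(p,E)$ implies $\|y-x\|_M\le4E/\tau=8(k+1)$. Moreover, the nonnegative function $g(y)=G(y)-p^Ty-\min_z[G(z)-p^Tz]$ has $g(x)\le E$. For $v\in M$ this gives $g(x+v)\le2g(x)+\Delta(x,v)\le3E$. □

From now on $\theta=(d+1)/2$, and $E$ runs through the dyadic numbers not exceeding $2^{15}$. For $\nu>0$ let

$$U_E=\{x\in[-200,200]^k:\ \tfrac14\nu E^\theta\le w(x,E)\le8\nu E^\theta\}.$$

**Lemma 4.** For $k=d$ and every $\nu>0$,

$$\sum_E\int_{U_E}\frac{dx}{\operatorname{vol}M(x,E)}\lesssim\nu.$$

**Proof.** We first show, for both $k=1$ and $k=d$, that

$$\sum_E\int_{U_E}\frac{E^k\,dx}{(\operatorname{vol}M(x,E))^2}\lesssim1. \tag{8}$$

Let $W(p,E)$ be the length of the longest chord of $S(p,E)$ parallel to $e_1$. Suppose that $x\in U_E$ and (7) holds. Then $W(p,E)\asymp w(x,E)\asymp\nu E^\theta$ and $\operatorname{vol}S(p,E)\asymp\operatorname{vol}M(x,E)$. Also, since $x\in S(p,E)$,

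$$\|p\|\le\max_{\|u\|=1}[G(x+u)-G(x)]+3E\lesssim1.$$

Thus, for a suitable constant $C$, the vector $p$ belongs to

$$\Pi_E=\{p:\ \|p\|\le C,\ \ C^{-1}\nu E^\theta\le W(p,E)\le C\nu E^\theta\}.$$

Lemma 3 therefore gives, for $x\in U_E$,

$$\frac{E^k}{(\operatorname{vol}M(x,E))^2}\lesssim\int_{\Pi_E}\frac{\mathbf 1\{x\in S(p,E)\}}{\operatorname{vol}S(p,E)}\,dp.$$

Integrating over $x$, we bound the left side of (8) by a constant times $\sum_E\operatorname{vol}\Pi_E$.

Contraction by a factor $\lambda<1$ towards the minimizer of $G(y)-p^Ty$ maps $S(p,E)$ into $S(p,\lambda E)$. Hence $W(p,E)/E$ is nonincreasing in $E$. If $p\in\Pi_E\cap\Pi_{E'}$ with $E'<E$, it follows that $E^{\theta-1}\le C^2(E')^{\theta-1}$. Since $\theta>1$, each $p$ lies in a bounded number of the sets $\Pi_E$. They are all contained in one ball of radius $C$, and (8) follows.

Now let $k=d$. Apply the one-dimensional case of (8) on every line parallel to $e_1$, and integrate over the lines meeting the cube $[-200,200]^d$. This gives $\sum_E\int_{U_E}E\,w(x,E)^{-2}dx\lesssim1$. On $U_E$ we have $Ew^{-2}\asymp\nu^{-2}E^{-d}$, so

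$$\sum_E\int_{U_E}E^{-d}\,dx\lesssim\nu^2. \tag{9}$$

The Cauchy–Schwarz inequality, applied to (8) with $k=d$ and to (9), proves the lemma. □

**Lemma 5.** Let $k=d$. There are finite sets $\mathcal C_E\subseteq I$ with the following properties.

(i) For every $x\in I$ and every $E$, some $z\in\mathcal C_E$ satisfies $x\in z+\frac18M(z,E)$ and $\frac1{16}\le w(z,E)/w(x,E)\le16$.

(ii) For every $\nu>0$, at most $C\nu$ pairs $(E,z)$ with $z\in\mathcal C_E$ satisfy $\nu E^\theta\le w(z,E)<2\nu E^\theta$.

**Proof.** Let $\mathcal C_E\subseteq I$ be maximal such that the sets $z+\frac1{136}M(z,E)$ are pairwise disjoint. It is finite, because each of these sets contains a ball about $z$ whose radius depends only on $E$.

For $x\in I$, the set $x+\frac1{136}M(x,E)$ meets one of them. Lemma 2, applied at a common point, gives $M(x,E)\subseteq16M(z,E)$ and $M(z,E)\subseteq16M(x,E)$. Since $17/136=1/8$, this proves (i).

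For a pair as in (ii), Lemma 2 shows that $z+\frac1{136}M(z,E)$ lies in $U_E$ and contributes at least $(4\cdot136)^{-d}$ to the integral in Lemma 4. For fixed $E$ these sets are disjoint, so (ii) follows. □

**Proof of Theorem 5.** It suffices to treat the direction $e_1$. Write $q_{x,\delta}=[f(x+\delta e_1,\cdot)-f(x,\cdot)]/\delta$ and use the lemmas with $G(x)=F(x)+\|x\|^2/2$. Put

$$\varepsilon(\delta)=(\delta/N)^{1/\theta},\qquad\eta(\delta)=\varepsilon(\delta)/\delta=(T(\delta)/N)^{2\beta}.$$

The function $\varepsilon$ is increasing and $\eta$ is decreasing. We have to approximate $q_{x,\delta}$ within $C\sqrt{\eta(\delta)}$.

*Step 1: reduction to active pairs.* Call $(x,\delta)$ *active* if $\Delta(x,128\delta e_1)\ge\varepsilon(\delta)$. Every pair $(x,1)$ is active.

Suppose that $(x,\delta)$ is not active. Let $\delta'$ be the smallest dyadic number above $\delta$ for which $(x,\delta')$ is active. Since $(x,\delta'/2)$ is not active, $\Delta(x,\delta'e_1)\le\varepsilon(\delta')$. Convexity gives $0\le q_{x,\delta'}-q_{x,\delta}\le2$ and $q_{x,\delta}\ge q_{x-\delta'e_1,\delta'}$. Therefore

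$$\int(q_{x,\delta'}-q_{x,\delta})^2dP\le2\int(q_{x,\delta'}-q_{x-\delta'e_1,\delta'})\,dP\le\frac{2\Delta(x,\delta'e_1)}{\delta'}\le2\eta(\delta').$$

As $\eta(\delta')\le\eta(\delta)$, only active pairs need to be approximated.

*Step 2: localization.* Let $(x,\delta)$ be active. Take the dyadic $E$ with $E/2<\Delta(x,128\delta e_1)\le E$. Then $E\le2^{15}$ and $128\delta\le w(x,E)\le256\delta$. By Lemma 5(i), $x\in z+\frac18M(z,E)$ for a triple $(E,z,\delta)$ with

$$z\in\mathcal C_E,\qquad8\delta\le w(z,E)\le2^{12}\delta,\qquad\varepsilon(\delta)\le E. \tag{10}$$

*Step 3: subspaces for one triple.* Fix a triple satisfying (10), and abbreviate $M=M(z,E)$, $\varepsilon=\varepsilon(\delta)$, $\eta=\eta(\delta)$. We show that $C(E/\varepsilon)^{d/2}$ subspaces serve all $x\in z+\frac18M$.

For all $x$ and $\omega$ choose $g(x,\omega)\in\partial f(x,\omega)$. Then $\bar g(x)=x+\int g(x,\omega)P(d\omega)$ belongs to $\partial G(x)$. Use (6) at the point $z$ with $p=\bar g(z)$. For $u\in\frac14M$ and $v\in\frac12M$ it gives

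$$(\bar g(z+u)-\bar g(z))^Tv\le D(u+v)-D(u)\le E.$$

Thus $\bar g(z+u)-\bar g(z)\in2EM^\circ$. Since $\delta e_1\in\frac18M$, we conclude that

$$h(x):=\bar g(x)+\bar g(x+\delta e_1)-2\bar g(z)\in4EM^\circ\qquad(x\in z+\tfrac18M).$$

By John's theorem there is a linear map $A$ such that $AM$ lies between the centred balls of radii 1 and $\sqrt d$. As in Dudley's approximation of convex bodies [4], we add position and slope:

$$\zeta(x)=A(x-z)+E^{-1}A^{-T}h(x).$$

Then $\|\zeta(x)\|\le\sqrt d+4$. The inequality $4a^Tb\le\|a+b\|^2$ gives

$$(h(x)-h(x'))^T(x-x')\le\tfrac14E\,\|\zeta(x)-\zeta(x')\|^2.$$

Partition the range of $\zeta$ into at most $C(E/\varepsilon)^{d/2}$ sets of diameter at most $\sqrt{\varepsilon/E}$. Their preimages partition $z+\frac18M$, and on each preimage $Y$,

$$(h(x)-h(x'))^T(x-x')\le\varepsilon\qquad(x,x'\in Y). \tag{11}$$

Fix such a nonempty $Y$ and a point $x_0\in Y$. The remainder

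$$r(x,x')=f(x,\cdot)-f(x',\cdot)-g(x',\cdot)^T(x-x')$$

lies between $0$ and $(g(x,\cdot)-g(x',\cdot))^T(x-x')$. By (11),

$$\int[r(x,x_0)+r(x+\delta e_1,x_0+\delta e_1)]\,dP\le\varepsilon\qquad(x\in Y).$$

Consequently, on $Y$ the map $x\mapsto q_{x,\delta}$ is within $L_1(P)$-distance $\varepsilon/\delta=\eta$ of the affine map

$$x\mapsto q_{x_0,\delta}+\delta^{-1}[g(x_0+\delta e_1,\cdot)-g(x_0,\cdot)]^T(x-x_0).$$

Let $\ell\le d$ be the affine dimension of $Y$. Choose $x_1,\dots,x_{\ell+1}\in Y$ spanning a simplex whose $\ell$-volume is at least half the supremum over all such choices. By Cramer's rule, every $x\in Y$ is an affine combination $\sum\lambda_ix_i$ with $|\lambda_i|\le2$. The function

$$q_{x,\delta}-\sum_i\lambda_i\,q_{x_i,\delta}$$

has $L_1$-norm at most $(2d+3)\eta$, because the affine map cancels. It is also bounded by $2d+3$. Its $L_2$-norm is therefore at most $(2d+3)\sqrt\eta$. We take the span of the $q_{x_i,\delta}$ as the subspace for $Y$.

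*Step 4: counting.* Group the pairs $(E,z)$ by the dyadic $\nu$ with $\nu E^\theta\le w(z,E)<2\nu E^\theta$. Each pair occurs in at most ten triples (10). For those triples,

$$1\le(E/\varepsilon(\delta))^\theta=NE^\theta/\delta\le2^{12}N/\nu.$$

By Lemma 5(ii), the total number of subspaces is at most

$$C\sum_{\nu\text{ dyadic},\ \nu\le2^{12}N}\nu\,(N/\nu)^{d/(d+1)}\lesssim N.\qquad\square$$

## 4 Selection of the scenarios

We start from a very large sample and halve it repeatedly. The method goes back to Spencer's partial colourings [15] and was applied to zonoids in [10] and [14]. We use the following theorem of Lovett and Meka [9].

*Let $\chi^0\in[-1,1]^m$, let $v_j\in\mathbb R^m$, and let the thresholds $t_j\ge0$ satisfy*

$$\sum_j\exp(-t_j^2/16)\le m/16. \tag{12}$$

*Then some $\chi\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$ and satisfies $|(\chi-\chi^0)^Tv_j|\le t_j\|v_j\|$ for all $j$.*

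In [9] there are finitely many vectors, and the coordinates come arbitrarily close to $\pm1$. The form above, with countably many vectors, follows by compactness.

**Lemma 6.** There is a constant $m_0$ such that the following holds for $m\ge m_0$, $s_1,\dots,s_m\in\Omega$ and $\chi^0\in[-1,1]^m$. Some $\chi\in[-1,1]^m$ has at least $m/2$ coordinates equal to $\pm1$, has the same coordinate sum as $\chi^0$, and satisfies

$$\Big|\sum_i(\chi_i-\chi_i^0)\,q(s_i)\Big|\lesssim\sqrt m\,\varphi(T(\delta)/m)\qquad(q\in\mathcal Q_\delta,\ \delta\le1\text{ dyadic}). \tag{13}$$

**Proof.** We use Theorem 5 for the uniform distribution on the indices $1,\dots,m$. The Euclidean norm of a vector is $\sqrt m$ times its $L_2$-norm for this distribution. We impose two groups of constraints.

First let $\Psi=\bigcup_\delta T(\delta)^{-\beta}\mathcal Q_\delta$ and $N=am\ge1$, with a small constant $a$. By Theorem 5, Lemma 9 of the Appendix applies with $\sigma=CN^{-\beta}$ and yields sets $B_0,B_1,\dots$. Give the threshold 0 to the vectors in $B_0$ and to $(1,\dots,1)$. Give the threshold $8\sqrt k$ to the vectors in $B_k$. The contribution to (12) is at most

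$$1+Cam\sum_{k\ge0}4^ke^{-4k}\le m/32,$$

if $a$ is small and then $m_0$ is large. Under these constraints, Lemma 9 bounds the left side of (13) by

$$C\,T(\delta)^\beta\sqrt m\,N^{-\beta}\sum_{k\ge1}\sqrt k\,2^{-\beta k}\lesssim\sqrt m\,(T(\delta)/m)^\beta.$$

This is (13) whenever $T(\delta)\le m$.

Second, for each dyadic $\delta$ with $u=T(\delta)/m>1$, apply Lemma 9 to $\Psi=\mathcal Q_\delta$ with $N=T(\delta)$ and $\sigma=C$. The vectors in the resulting $B_k$ have $L_2$-norm $\lesssim2^{-\beta k}$, also for $k=0$. Give them the threshold $t\sqrt{k+1+\log u}$, where $t\ge6$. The contribution of this $\delta$ to (12) is at most

$$Cmu\sum_{k\ge0}4^ke^{-t^2(k+1+\log u)/16}\lesssim m\,u^{-1}e^{-t^2/16}.$$

The values of $u$ form an increasing geometric sequence. For a large constant $t$, the whole second group thus contributes at most $m/32$. Its constraints bound the left side of (13) by $C\sqrt m\sqrt{1+\log u}$.

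The two groups together satisfy (12), so all the constraints can be met. □

**Lemma 7.** Let $m$ be even and $s_1,\dots,s_m\in\Omega$. There is $\chi\in\{-1,1\}^m$ with $\sum\chi_i=0$ that satisfies (13) with $\chi^0=0$.

**Proof.** Start from 0 and apply Lemma 6 repeatedly to the coordinates not yet equal to $\pm1$, until fewer than $m_0$ remain. Step $j=0,1,\dots$ involves $m_j\le2^{-j}m$ coordinates. By (3),

$$\sqrt{m_j}\,\varphi(T(\delta)/m_j)\lesssim2^{-j(1/2-\beta)}\sqrt m\,\varphi(T(\delta)/m).$$

These bounds are summable, since $\beta\le1/3$.

Suppose that $r<m_0$ coordinates remain. The total sum is zero and $m$ is even. Hence the remaining coordinates add up to an integer with the parity of $r$ and modulus at most $r$. Replace them by signs with the same sum. This changes the left side of (13) by at most $2m_0$, which is absorbed because $\sqrt m\,\varphi(T(\delta)/m)\ge m^{1/2-\beta}\ge1$. □

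**Proof of Theorem 1.** There is $\delta_0>0$ with $b_n(\delta)=\delta$ for $\delta\le\delta_0$, and $b_n$ has a positive minimum on $[\delta_0,\sqrt d]$. By the law of large numbers and equicontinuity, there is an equally weighted measure $Q_0$, of some size $2^kn$, for which $\sup_I|Z_{Q_0}|$ is below this minimum. As $Z_{Q_0}$ is 2-Lipschitz,

$$|Z_{Q_0}(x)-Z_{Q_0}(y)|\le2b_n(\|x-y\|)\qquad(x\ne y\text{ in }I).$$

Apply Lemma 7 and keep the points with $\chi_i=1$. After $k$ such steps we have an equally weighted measure $Q$ of size $n$. A step starting with $m$ points changes the mean of $q\in\mathcal Q_\delta$ by

$$\Big|\frac1m\sum_i\chi_iq(s_i)\Big|\lesssim m^{-1/2}\varphi(T(\delta)/n).$$

The total change is therefore $\lesssim n^{-1/2}\varphi(T(\delta)/n)$, and it is also at most 2. So $Z=F_Q-F_{Q_0}$ satisfies

$$|Z(x+\delta e_j)-Z(x)|\lesssim b_n(\delta)\qquad(x\in I,\ 1\le j\le d,\ \delta\le1\text{ dyadic}).$$

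Pass from $x$ to $y$ one coordinate at a time, and expand each coordinate difference in binary. By continuity and (3),

$$|Z(x)-Z(y)|\lesssim\sum_{2^{-i}\le\|x-y\|}b_n(2^{-i})\lesssim b_n(\|x-y\|).$$

Finally, $Z_Q=Z+Z_{Q_0}$. □

## 5 Lower bounds

Write $x=(t,y)$ with $t\in\mathbb R$ and $y\in\mathbb R^{d-1}$. Our first construction places freely chosen random slopes along a ridge. A related mechanism underlies the counterexample in [16], and maxima of separately activated affine functions were used for lower bounds by Feldman [6].

Take finitely or countably many points $y_j\in[\frac14,\frac34]^{d-1}$ and measurable functions $a_j:\Omega\to\{-1,1\}$. Then

$$f(t,y,\omega)=d^{-1/2}\sup_j\big[y_j^Ty-\tfrac12\|y_j\|^2+a_j(\omega)(t-\tfrac12)\big] \tag{14}$$

satisfies Assumption A1. Put $x_j=(\frac12,y_j)$. Note that a cube of side $s$ in $\mathbb R^{d-1}$ contains at least $(s/r)^{d-1}$ points with mutual distances at least $r$.

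**Lemma 8.** Suppose that $y_j$ has distance at least $r\in(0,1]$ from all other $y_i$. Let $Q$ be a scenario measure and $\xi=|\int a_j\,d(Q-P)|$. Then

$$|Z_Q(x_j+\tfrac1{16}r^2e_1)-Z_Q(x_j)|\asymp r^2\xi\qquad\text{and}\qquad\rho^{\rm cvx}_\gamma(Q)\gtrsim\min\{r^2,\xi^{1/(\gamma-1)}\}.$$

**Proof.** The ball of radius $r^2/16$ about $x_j$ lies in $I$. On this ball, the $j$-th bracket in (14) exceeds the $i$-th by at least

$$\tfrac12(\|y-y_i\|^2-\|y-y_j\|^2)-2|t-\tfrac12|\ge\tfrac7{16}r^2-\tfrac18r^2>0.$$

Hence $F$ and $F_Q$ are affine on the ball, and $|\partial_tZ_Q|=\xi/\sqrt d$ there. This proves the first claim.

Take $X=I$ and $c(x)=\|x-x_j\|^\gamma-\nabla F(x_j)^Tx$. By convexity of $F$, this pair is admissible with solution $x_j$. Let $\tilde x$ minimize $c+F_Q$. Either $\|\tilde x-x_j\|\ge r^2/16$, or the gradient of $c+F_Q$ vanishes at $\tilde x$. In the second case,

$$\gamma\|\tilde x-x_j\|^{\gamma-1}=\|\nabla Z_Q(x_j)\|\ge\xi/\sqrt d.\qquad\square$$

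**Proof of Theorem 4.** (i) Here $\tau=(d-1)/(4\gamma-4)>1$. Place disjoint cubes of sides $1/(4\ell^2)$, $\ell\ge1$, in $[\frac14,\frac34]^{d-1}$. For $n=2^\ell$ define $r_\ell$ by $r_\ell^2=(\ell/n)^{1/(2\gamma-2)}$, so that $r_\ell^{-(d-1)}=(n/\ell)^\tau$. For large $\ell$, the $\ell$-th cube contains at least $n^{(1+\tau)/2}$ points at distance at least $r_\ell$ from each other and from its boundary.

Apply Lemma 10 of the Appendix with $k=\lfloor a\ell\rfloor$. If $a$ is a small constant and $\ell\ge\ell_0$, it gives at most $n^{(1+\tau)/2}$ sign vectors. Read them as step functions on the partition of $[0,1)$ into $2n$ equal intervals, and attach them to distinct points of the $\ell$-th cube. Let $f$ be given by (14), using these points for all $\ell\ge\ell_0$.

A measure $Q$ of size $n=2^\ell$ misses at least $n$ of the $2n$ intervals. By Lemma 10, one of the attached functions has $\xi\gtrsim\sqrt{\ell/n}$. Lemma 8 gives $\rho^{\rm cvx}_\gamma(Q)\gtrsim r_\ell^2$. For general $n\ge2$, regard $Q$ as a measure of size $2^\ell$ with $\ell=\max\{\ell_0,\lceil\log_2n\rceil\}$.

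(ii) Let $P$ be uniform on $\{1,\dots,2n\}$. Lemma 10 with $k=1$ gives at most $Cn$ sign vectors. They can be attached to points with separation $r\asymp n^{-1/(d-1)}$, $r\le1$. Then $r^2\asymp n^{-1/(2\gamma-2)}=R_n$, and for every $Q$ some $j$ has $\xi\gtrsim n^{-1/2}$. Apply Lemma 8. □

**Proof of Theorem 2.** Write $T=T(\delta)$.

*Case 1: $T\ge n$.* Let $P$ be uniform on $\{1,\dots,2n\}$. With the constant $C_1$ of Lemma 10, take

$$k=\min\{n,\ 1+\lfloor C_1^{-1}\log(T/n)\rfloor\}.$$

That lemma supplies at most $e^{C_1}T$ sign vectors. Use them in (14), with points separated by $r=a\sqrt\delta$ for a small constant $a$. By Lemmas 8 and 10, every $Q$ of size $n$ has an increment of length $a^2\delta/16$ and modulus $\gtrsim\delta\sqrt{k/n}\gtrsim b_n(\delta)$.

*Case 2: $T<n$.* We place many thin boxes along the ridge, each carrying a rescaled family of ridge functions. Let $K=\lceil(n/T)^{2\beta}\rceil$. Since $\delta\le n^{-1/d}$,

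$$K\delta\le2(n\delta^d)^{2\beta}\le2,\qquad n/K^d\asymp(K\delta)^{-(d-1)/2}\gtrsim1.$$

Let $J\in\{1,2,4,\dots\}$ be minimal with $m=JK^d\ge2n$. Then $m\asymp n$ and $J\lesssim(K\delta)^{-(d-1)/2}$. Let $H$ be a $J\times J$ Hadamard matrix, so its entries are $\pm1$ and $HH^T=J\cdot\mathrm{Id}$.

Fix a large constant $B$ and put $r=a\sqrt{K\delta}$. If $a\in(0,1)$ is small enough, then $(d+2)r^2\le\frac12$, and $[0,\frac12]^{d-1}$ contains $2J$ points $y_j^\pm$, $1\le j\le J$, with mutual distances at least $Br$.

Let $h_\kappa$, $\kappa\in\mathcal K$, be the $K^d$ ridge functions of Lemma 11 in the Appendix. Let $P$ be uniform on $\Omega=\mathcal K\times\{1,\dots,J\}$, and define

$$f(t,y,(\kappa,i))=\frac1{2\sqrt d}\max_{j,\pm}\Big[(y_j^\pm)^Ty-\tfrac12\|y_j^\pm\|^2+\frac{1\pm H_{ij}}2\,r^2h_\kappa\Big(\frac{t-1/2}{r^2},\frac{y-y_j^\pm}r\Big)\Big].$$

This function is convex, polyhedral and 1-Lipschitz in $(t,y)$. The box with label $(j,\pm)$ consists of the points

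$$(t,y)=(\tfrac12+r^2t',\ y_j^\pm+ry'),\qquad t'\in[-2,d+2],\quad y'\in[0,1]^{d-1}.$$

It lies in $I$. On this box, the bracket with the same label is at least $\frac12\|y\|^2-\frac12dr^2$. A bracket whose centre has distance $R$ from $y$ is at most

$$\tfrac12\|y\|^2-\tfrac12R^2+(d+2)r^2+\sqrt d\,rR.$$

For the other labels, $R\ge(B-\sqrt d)r$. So, for a large $B$ depending only on $d$, each bracket attains the maximum throughout its own box.

Let $Q$ have size $n$, and regard $u=Q-P$ as a vector $(u_{\kappa i})$. At least $m/2$ of its coordinates equal $-1/m$, so $\|u\|^2\ge1/(2m)$. Put $v^{(j)}_\kappa=\sum_iH_{ij}u_{\kappa i}$. Since $\sum_j\|v^{(j)}\|^2=J\|u\|^2$, there is $j$ with $\|v^{(j)}\|\gtrsim n^{-1/2}$.

Take the central second difference of $Z_Q$ in $t$, with step $r^2/(4K)$, in each of the boxes $(j,+)$ and $(j,-)$. Use the same local coordinates $(t',y')$ in both, with $t'\in[-1,d+1]$. Subtracting the two results gives

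$$\frac{r^2}{2\sqrt d}\sum_\kappa v_\kappa^{(j)}\,(\mathsf Dh_\kappa)(t',y'),$$

where $\mathsf D$ is the second difference of Lemma 11. By that lemma, for a suitable $(t',y')$ the modulus of this expression is

$$\gtrsim r^2K^{-3/2}n^{-1/2}\asymp\delta\,(T/n)^\beta n^{-1/2}=b_n(\delta).$$

The expression is a signed sum of four increments of $Z_Q$, each of length $r^2/(4K)=a^2\delta/4$. One of them has the required size. □

## 6 Consequences for linear recourse

Let

$$f(x,\omega)=\min\{q(\omega)^Ty:\ W(\omega)y=h(\omega)-A(\omega)x,\ y\ge0\},$$

where all four data may be random.

**Assumption A2.**

(i) The data are measurable, and each dual set $\{u:W(\omega)^Tu\le q(\omega)\}$ is nonempty and contained in the centred ball of radius $L_0$.

(ii) $\|h\|$ is integrable, and $0<\bar L:=L_0\int\|A(\omega)\|\,P(d\omega)<\infty$.

**Corollary.** Under Assumption A2, for every $n\ge1$ there is a scenario measure $Q$ of size $n$, with positive weights that need not sum to one, such that

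$$|Z_Q(x)-Z_Q(y)|\lesssim\bar L\,b_n(\|x-y\|)\qquad(x\ne y\text{ in }I).$$

If $(c,X)$ satisfies (4) with $\kappa\operatorname{dist}(x,X^*)^2$, $\kappa>0$, as its last term, then every minimizer $\tilde x$ of $c+F_Q$ on $X$ obeys

$$\operatorname{dist}(\tilde x,X^*)\lesssim(\bar L/\kappa)^{(2d+2)/(3d+1)}\,n^{-(d+3)/(3d+1)}.$$

**Proof.** By duality, $f(x,\omega)$ is the maximum of $u^T(h(\omega)-A(\omega)x)$ over the dual set. It is thus integrable in $\omega$, and convex in $x$ with Lipschitz constant $L(\omega)=L_0\|A(\omega)\|$. On $\{L>0\}$, the measure $L\,dP/\bar L$ and the integrand $[f(x,\omega)-f(0,\omega)]/L(\omega)$ form a model. Take its scenarios $s_i$ from Theorem 1 and put $w_i=\bar L/(nL(s_i))$. This gives the first claim. As in Lemma 1, the distance $\delta$ then satisfies $\kappa\delta^2\lesssim\bar L(\delta/n)^\mu$, which gives the second. □

No density is assumed, and the size of the second stage enters only through $\bar L$.

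The integrands in Theorem 2 are maxima of finitely many affine functions, and hence are themselves linear recourse functions. Their second stages grow with $n$, and the integrand in Theorem 4(i) has infinitely many pieces. The lower bounds therefore concern estimates that are uniform in the size of the second stage. They do not exclude faster rates with constants depending on that size; compare [17].

## 7 A comparison to independent sampling

Let $P_m$ be the empirical measure of $m$ independent observations from $P$. The next theorem also covers an unknown $P$, since the selection can be made from the observations alone.

**Theorem 6.** Let $\gamma>1$.

(i) Let $(P,f)$ be a model, $m\ge2$, $0<\alpha<1$ and $\lambda=(\log(m/\alpha)/m)^{1/2}$. On an event of probability at least $1-\alpha$ we have $\rho_\gamma(P_m)\lesssim\lambda^{1/(\gamma-1)}$. On the same event, for every $n\ge2$, the measure $Q_n$ that Theorem 1 selects for the model $(P_m,f)$ on the observed points satisfies, relative to $P$,

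$$\rho_\gamma(Q_n)\lesssim R_n+\lambda^{1/(\gamma-1)}.$$

(ii) For every $d\ge2$ there are models, depending on $m$, such that $\rho_\gamma^{\rm cvx}(P_m)\gtrsim(\log m/m)^{1/(2\gamma-2)}$ with probability tending to 1 as $m\to\infty$.

The first bound in (i) is a standard covering estimate; compare [3].

**Proof.** (i) Take a grid in $I$ with mesh of order $m^{-\gamma/(2\gamma-2)}$, which is $\lesssim\lambda^{\gamma/(\gamma-1)}$. The number of pairs of grid points is polynomial in $m$. By Hoeffding's inequality, with probability at least $1-\alpha$ all these pairs satisfy $|Z_{P_m}(x)-Z_{P_m}(y)|\lesssim\lambda\|x-y\|$. Since $Z_{P_m}$ is 2-Lipschitz, it follows that

$$|Z_{P_m}(x)-Z_{P_m}(y)|\lesssim\lambda\|x-y\|+\lambda^{\gamma/(\gamma-1)}\qquad(x,y\in I).$$

Lemma 1 gives the first bound. For $Q_n$, Lemma 1 and Theorem 1 give $\delta^\gamma\lesssim b_n(\delta)+\lambda\delta+\lambda^{\gamma/(\gamma-1)}$ for the distance $\delta$. If the first term is the largest, then $\delta\lesssim R_n$ as in Theorem 3. Otherwise $\delta\lesssim\lambda^{1/(\gamma-1)}$.

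(ii) Let $r^2=(\log m/m)^{1/(2\gamma-2)}$. Use (14) with $N\ge(2r)^{-(d-1)}$ points separated by $r$ and with independent uniform signs $a_j$. The number $N$ is at least a positive power of $m$ for large $m$.

The $N$ empirical means of the $a_j$ are independent. By (15) below, each is $\gtrsim\sqrt{k/m}$ with probability at least $p_k=\frac12(3/32)^k$. Take $k=\lfloor a\log m\rfloor$ with $a$ so small that $Np_k\to\infty$. With probability tending to 1, some $j$ then has $\xi\gtrsim\sqrt{\log m/m}$. Apply Lemma 8. □

Theorems 3, 4 and 6 show that independent sampling has the optimal worst-case order exactly when $d>4\gamma-3$. This holds both for general and for convex programs.

Under quadratic growth and for $d=2,3,4$, a sample of size $m$ can be reduced to $m^{7/10}$, $m^{5/6}$ and $m^{13/14}$ scenarios, respectively, with only a constant factor lost in the confidence radius of Theorem 6(i). We do not know whether these exponents can be lowered when only convex $c$ and $X$ are admitted.

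## 8 Appendix

**Lemma 9.** Let $\Psi$ be a nonempty bounded subset of a finite-dimensional Hilbert space, and let $N\ge1$, $\sigma>0$. Suppose that for every integer $k\ge0$ there are at most $C2^kN$ subspaces of dimension at most $d+1$ such that each $\psi\in\Psi$ is within $\sigma2^{-\beta k}$ of one of them. Then there are finite sets $B_0\subseteq\Psi$ and $B_1,B_2,\dots$ with

$$\#B_k\lesssim4^kN\quad(k\ge0),\qquad\|b\|\lesssim\sigma2^{-\beta k}\quad(b\in B_k,\ k\ge1),$$

such that every linear functional $\ell$ satisfies

$$\sup_\Psi|\ell|\lesssim\sum_{k\ge0}\max_{B_k}|\ell|.$$

**Proof.** Put $\sigma_k=\sigma2^{-\beta k}$ and $\tau_k=2^{-\beta k-1}$. Let $V$ be a subspace of level $k$, let $\pi$ be the orthogonal projection onto $V$, and let $\Psi_V$ consist of the members of $\Psi$ within $\sigma_k$ of $V$. Discard $V$ if $\Psi_V$ is empty.

Let $K$ be the closed absolutely convex hull of $\pi\Psi_V$. Choose nodes in $\Psi_V$ whose projections form a maximal $\tau_k$-separated subset of $\pi\Psi_V$ in the gauge of $K$. By comparison of volumes, there are at most $(1+2/\tau_k)^{d+1}\lesssim2^k$ nodes. Let $K'$ be the absolutely convex hull of their projections. Then $K\subseteq K'+\tau_kK$, and comparison of support functions gives $(1-\tau_k)K\subseteq K'$.

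Let $A_k\subseteq\Psi$ be the set of all nodes of level $k$, so that $\#A_k\lesssim4^kN$. We have shown that every $\psi\in\Psi$ has a representation

$$\psi=\sum_{a\in A_k}\lambda_aa+r_k(\psi),\qquad\sum|\lambda_a|\le(1-\tau_k)^{-1}\le2,\qquad\|r_k(\psi)\|\le3\sigma_k.$$

Set $B_0=A_0$ and $B_{k+1}=\{r_k(a):a\in A_{k+1}\}$. Then

$$\max_{A_{k+1}}|\ell|\le(1-\tau_k)^{-1}\max_{A_k}|\ell|+\max_{B_{k+1}}|\ell|.$$

The product of the factors $(1-\tau_k)^{-1}$ converges. Hence $\max_{A_k}|\ell|\lesssim\sum_i\max_{B_i}|\ell|$ for every $k$. Now let $k\to\infty$ in $\sup_\Psi|\ell|\le2\max_{A_k}|\ell|+3\sigma_k\|\ell\|$. □

**Lemma 10.** There is an absolute constant $C_1\ge1$ such that, for integers $1\le k\le n$, there are at most $ne^{C_1k}$ vectors $a_j\in\{-1,1\}^{2n}$ with the following property. Every $u\in\mathbb R^{2n}$ with at least $n$ coordinates equal to $-1/(2n)$ satisfies $\max_ja_j^Tu\ge\frac16\sqrt{k/n}$.

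**Proof.** Fix $u$, and let $a$ be a uniform random sign vector. Among the coordinates equal to $-1/(2n)$, form $k$ disjoint blocks of size $s=\lfloor n/k\rfloor\ge n/(2k)$. By the Paley–Zygmund inequality and symmetry, the sum of $a$ over one block is at most $-\sqrt s/2$ with probability at least $3/32$. The coordinates outside the blocks contribute a nonnegative amount to $a^Tu$ with probability at least $1/2$. These events are independent, and $k\sqrt s/(4n)\ge\frac16\sqrt{k/n}$. Thus

$$\operatorname{Prob}\{a^Tu\ge\tfrac16\sqrt{k/n}\}\ge p_k:=\tfrac12(3/32)^k. \tag{15}$$

The $\varepsilon$-net theorem [11, Theorem 10.2.4] states that, for a set system of VC-dimension at most $v\ge2$ on a finite probability space and for $p\le\frac12$, some $O((v/p)\log(1/p))$ points meet every member of probability at least $p$. Half-spaces of $\mathbb R^{2n}$ have VC-dimension $2n+1$. Apply the theorem with $p=p_k$. □

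The last lemma is a discrete counterpart of the harmonic-analysis lower bound for zonoids in [2].

**Lemma 11.** Let $K\ge1$ be an integer and $\mathcal K=\{0,\dots,K-1\}^{d-1}\times\{0,\dots,K-1\}$. For $\kappa=(k,b)\in\mathcal K$ put

$$h_\kappa(t,y)=\big(t-(k^Ty+b)/K\big)_+.$$

Let $\mathsf Dh(t,y)=h(t+s,y)-2h(t,y)+h(t-s,y)$ with $s=1/(4K)$. Then for all $v\in\mathbb R^{\mathcal K}$,

$$\max_{t\in[-1,d+1],\ y\in[0,1]^{d-1}}\Big|\sum_\kappa v_\kappa\,\mathsf Dh_\kappa(t,y)\Big|\gtrsim K^{-3/2}\|v\|.$$

**Proof.** With $\Lambda(t)=(s-|t|)_+$, the sum equals

$$U(t,y)=\sum_{k,b}v_{k,b}\,\Lambda\big(t-(k^Ty+b)/K\big).$$

For $y\in[0,1]^{d-1}$ it vanishes unless $t\in[-1,d+1]$. Its Fourier transform in $t$, at frequency $K\xi$, is

$$\frac{\sin^2(\pi\xi/4)}{(\pi K\xi)^2}\sum_kV_k(\xi)\,e^{-2\pi i\xi k^Ty},\qquad V_k(\xi)=\sum_bv_{k,b}\,e^{-2\pi i\xi b}.$$

For $1\le\xi\le2$ the first factor is $\gtrsim K^{-2}$. For such $\xi$, the functions $y\mapsto e^{-2\pi i\xi k^Ty}$ are orthogonal on $[0,1/\xi]^{d-1}\subseteq[0,1]^{d-1}$. Plancherel's theorem therefore gives

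$$\int_{[0,1]^{d-1}}\int_{\mathbb R}U^2\,dt\,dy\gtrsim K\cdot K^{-4}\sum_k\int_1^2|V_k(\xi)|^2\,d\xi=K^{-3}\|v\|^2.$$

The integrand vanishes outside a set of volume $d+2$, and the claim follows. □

## References

[1] Arya S., da Fonseca G. D., Mount D. M. (2023). Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648.

[2] Bourgain J., Lindenstrauss J., Milman V. (1989). Approximation of zonoids by zonotopes. Acta Math. 162, 73–141.

[3] Davis D., Drusvyatskiy D. (2018). Graphical convergence of subgradients in nonconvex optimization and learning. arXiv:1810.07590.

[4] Dudley R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10, 227–236.

[5] Ewald G., Larman D. G., Rogers C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. Mathematika 17, 1–20.

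[6] Feldman V. (2016). Generalization of ERM in stochastic convex optimization: the dimension strikes back. Advances in Neural Information Processing Systems 29.

[7] Henrion R., Römisch W. (2022). Problem-based optimal scenario generation and reduction in stochastic programming. Math. Programming 191, 183–205.

[8] Hiriart-Urruty J.-B., Lemaréchal C. (1993). Convex Analysis and Minimization Algorithms II. Springer, Berlin.

[9] Lovett S., Meka R. (2015). Constructive discrepancy minimization by walking on the edges. SIAM J. Comput. 44, 1573–1582.

[10] Matoušek J. (1996). Improved upper bounds for approximation by zonotopes. Acta Math. 177, 55–73.

[11] Matoušek J. (2002). Lectures on Discrete Geometry. Springer, New York.

[12] Pflug G. Ch. (1996). Metric entropy and nonasymptotic confidence bands in stochastic programming. IIASA Working Paper WP-96-034.

[13] Shapiro A. (1994). Quantitative stability in stochastic programming. Math. Programming 67, 99–108.

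[14] Siegel J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.

[15] Spencer J. (1985). Six standard deviations suffice. Trans. Amer. Math. Soc. 289, 679–706.

[16] Tian L., Royset J. O. (2025). Failure of uniform laws of large numbers for subdifferentials and beyond. arXiv:2511.16568.

[17] Tian L., Royset J. O. (2026). Lipschitzian SLLNs for random functions. arXiv:2607.20411.
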